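# One redundant landmark: mean shapes and variations determine planar shape distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Append to every planar k-ad a landmark which is a fixed complex affine combination of the original ones. Such a landmark carries no information. We show that it nevertheless separates the extrinsic mean shapes of any two distinct distributions on $\Sigma_2^k$, for almost every choice of weights in a large region. It separates their variations too, unless they are two-point laws with exchanged masses. With $k-1$ such landmarks no restriction on the region is needed, and the usual chi-squared test for mean shapes becomes a consistent test for equality of distributions. Under the usual support condition, almost every pair of redundant landmarks separates the intrinsic means. The corresponding statement holds for every analytic loss function with exactly one exception, $-\log\cos$.

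## Contents

1. Introduction
2. Fréchet mean and variation with redundant landmarks
3. Separation by the extrinsic mean and variation
4. Separation by the intrinsic mean and other Fréchet means
5. Examples

## 1. Introduction

Populations of planar shapes are commonly compared through their Fréchet means and variations on Kendall's space $\Sigma_2^k$ (Kendall [11], Dryden and Mardia [7]). Bhattacharya and Bhattacharya [2] construct nonparametric tests for both. They observe that these two summaries usually suffice in practice to tell two distributions apart. They also take the landmarks as given, chosen by an expert. The present article connects these two points by asking:

*Which pairs of distributions have the same mean shape, or the same variation, however the landmarks are supplemented by points constructed from them?*

By a *redundant landmark* we mean a point

$$z_{k+1}=\sum_{j=1}^k c_jz_j,\qquad c_j\in\mathbb C,\quad \sum_j c_j=1, \tag{1.1}$$

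with the same weights for all specimens. Midpoints are of this kind, and so is the apex of a triangle of prescribed shape erected on two landmarks. The shapes of the k-ad and of the $(k+1)$-ad determine each other. For ordinary means of vectors, appending a linear function of the coordinates has no effect on the hypothesis of equal means. For mean shapes the opposite is true: the hypothesis survives such additions only when the two distributions coincide.

We first show, for arbitrary distributions and a general loss function, that the means obtained with one redundant landmark determine the distribution. So do the variations, apart from one explicit family of exceptions (Theorem 2.3). The proof sends the new landmark to infinity. There the mean becomes an average of Bookstein-type coordinates, and the variation, suitably normalized, becomes a Radon transform.

Distant landmarks would not be used in practice, and the main results concern ordinary ones. Let $Q_1\ne Q_2$, and let $Q_1$ have a unique extrinsic mean. Then almost every landmark in a certain connected region separates the extrinsic means (Theorem 3.2). The region contains the centroid, and for data as concentrated as those of [2] it contains all weights within distance 9 of those of the centroid. With $k-1$ landmarks, almost every choice works for any two distinct distributions. As a consequence the statistic of [2], with unchanged degrees of freedom, tests $Q_1=Q_2$ consistently (Corollary 3.3). If only convex weights are allowed, the means and variations together still determine the distribution (Proposition 3.4), although neither does so alone.

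The intrinsic mean needs another argument, because analyticity is lost when the cut locus meets the support. Theorem 4.3 shows that under the support condition almost every pair of redundant landmarks separates intrinsic means. It also classifies the loss functions with this property. The only failure is $-2\log\cos d$, which is Calabi's diastasis [4] for complex projective space.

We turn to earlier work. Lele [13] and Kent and Mardia [12] showed that Procrustes means can be biased under non-isotropic landmark errors, which reflects their dependence on the inner product on configurations. Eltzner [9] gives an example in which adding landmarks changes the rate of convergence of a mean. As far as we know, it has not been asked whether this dependence determines the distribution. Tests built on Fréchet means and variations for one fixed metric, such as those of [2] and of Dubey and Müller [8], are not consistent against all alternatives. Other statistics have been used for that purpose, for instance the energy statistic of Guo and Patrangenaru [10]. Our results resemble the one-projection Cramér–Wold theorem of Cuesta-Albertos, Fraiman and Ransford [6], but we observe only a minimizer or a minimum value, in place of a whole projected law. The use of analyticity to pass from all values of a parameter to almost any single value is due to Bierens [3]; see also Chwialkowski et al. [5].

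Two limitations should be stated. First, for concentrated data a redundant landmark moves the mean by an amount of the order of the variation (Example 2). We prove consistency and make no claim of high power. Secondly, we do not know whether one landmark suffices almost everywhere outside the region of Theorem 3.2, or in Theorem 4.3.

## 2. Fréchet mean and variation with redundant landmarks

Let $k\ge3$ and $H=\{z\in\mathbb C^k:\sum z_j=0\}$, so that $\Sigma=\Sigma_2^k$ is the projective space of $H$. A positive definite Hermitian operator $G$ on $H$ defines a norm $\|z\|_G^2=z^*Gz$ and a geodesic distance

$$d_G([z],[u])=\arccos\frac{|u^*Gz|}{\|u\|_G\|z\|_G}.$$

Kendall's distance is $d_I$, and $G^{1/2}$ induces an isometry from $d_G$ to $d_I$. We write $\sigma$ for the uniform distribution on $\Sigma$. In integrals over $\Sigma$, $z$ and $p$ denote unit representatives. Throughout, $Q_1,Q_2$ are probability measures on $\Sigma$.

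**Definition 2.1.** A *loss* is a strictly increasing Lipschitz function $\psi$ on $[0,\pi/2]$ which near $0$ is a convergent power series in $d^2$, with $\psi(d)=d^2+O(d^4)$. The Fréchet function of $Q_i$ is

$$F_i(u;G)=\int\psi\big(d_G([u],[z])\big)\,dQ_i.$$

Its minimizers are the *means* of $Q_i$ under $G$, and its minimum $V_i(G)$ is the *variation*.

The losses $\sin^2d$, $d^2$ and $2-2\cos d$ give the extrinsic (Veronese–Whitney), intrinsic and partial Procrustes means. Our extrinsic variation is half that of [2].

For $z\in H$, the squared centroid size of the $(k+1)$-ad (1.1) is

$$\|z\|^2+|\ell z|^2,\qquad \ell z=\sqrt{k/(k+1)}\,\textstyle\sum_j c_jz_j .$$

The map $c\mapsto\ell$ is an affine bijection onto the dual space $H^*$, and $\ell=0$ is the centroid. Appending $J$ landmarks one at a time gives likewise the operator

$$G=I+\ell_1^*\ell_1+\dots+\ell_J^*\ell_J, \tag{2.1}$$

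where $(\ell_1,\dots,\ell_J)$ depends on the weights through a triangular affine bijection. We therefore call the $\ell_j$ landmarks, and abbreviate $V_i(I+\ell^*\ell)$ to $V_i(\ell)$.

The augmented shapes fill a projective subspace of $\Sigma_2^{k+J}$ isometric to $(\Sigma,d_G)$. A law carried by a projective subspace has all its means in that subspace. Indeed, a point at distance $\pi/2$ from almost all the mass is not a minimizer, and any other point outside the subspace is strictly improved by orthogonal projection. Thus the means and variation of the augmented law are exactly those of Definition 2.1 with $G$ as in (2.1).

### 2.1. Two preliminary results

For $\phi$ continuous on $\Sigma$, let $R\phi([z])$ be the average of $\phi$ over the hyperplane $\{[p]:p^*z=0\}$. The first lemma is classical harmonic analysis; see Helgason [14] for the Radon transform $R$.

**Lemma 2.1.** *A finite signed measure $\nu$ on $\Sigma$ vanishes under each of the following conditions.*

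(a) *$\int R\phi\,d\nu=0$ for all continuous $\phi$.*

(b) *$\nu(\Sigma)=0$, and $U(\ell)=\int\log|\ell z|\,d\nu$ is almost everywhere constant on $H^*$.*

(c) *$\nu(\Sigma)=0$, and $\int (z/\ell z)\,d\nu=0$ for almost every $\ell$.*

*Proof.* Under $\sigma(dp)$, the variable $s=|p^*z|^2$ has density $(k-2)(1-s)^{k-3}$ on $[0,1]$. The zonal function in the $j$th eigenspace of the Laplacian is the Jacobi polynomial

$$P_j(s)=(1-s)^{3-k}\frac{d^j}{ds^j}\big[s^j(1-s)^{j+k-3}\big].$$

By the Funk–Hecke formula, $R$ acts on this eigenspace as a nonzero multiple of $P_j(0)=j!$. For $j\ge1$, the kernel $\log s$ acts as a nonzero multiple of

$$\int_0^1\log s\;P_j(s)(1-s)^{k-3}ds=-\frac{(j-1)!}{j+k-2},$$

the value being obtained by $j$ integrations by parts. So in cases (a) and (b), $\nu$ annihilates every eigenspace. In case (c), note that $\log|\ell z|$ and $1/|\ell z|$ are locally integrable in $\ell$, uniformly in $z$. The holomorphic gradient of the real function $U$, in the sense of distributions, is $\frac12\int(z/\ell z)\,d\nu=0$. Hence (b) applies. □

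The next lemma compares the Fréchet mean with a Euclidean mean, with no condition on the support.

**Lemma 2.2.** *Let $X$ be a random point of a complex projective space, let $o$ be a fixed point, and write $X=\exp_ov$ with $|v|\le\pi/2$. Put $\theta_j=E|v|^j$. Every mean $\exp_ox$, $|x|\le\pi/2$, and the variation $V$ satisfy*

$$|x|^2\le C\theta_2,\qquad |x-Ev|\le C\theta_2,\qquad \big|V-E|v-Ev|^2\big|\le C\theta_3,$$

*where $C$ depends only on $\psi$ and the dimension.*

*Proof.* The first bound follows from $\psi(d)\asymp d^2$, the inequality $F(\exp_ox)\le F(o)$ and the triangle inequality.

The function $e(x,v)=\psi(d(\exp_ox,\exp_ov))-|x-v|^2$ is Lipschitz. Near the origin it is smooth, and its Taylor series starts in degree at least four. Hence, on the whole domain,

$$|e(x,v)|\le C(|x|^3+|v|^3),$$
$$|e(x,v)-e(x',v)|\le C|x-x'|(|x|^2+|x'|^2+|v|^2).$$

With $\bar v=Ev$ we have, for every $x'$,

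$$F(\exp_ox')=E|v-\bar v|^2+|x'-\bar v|^2+Ee(x',v).$$

Evaluating this at $x$ and at $\bar v$ gives the bound on $V$, since $\theta_2^{3/2}\le\theta_3$. It also gives

$$|x-\bar v|^2\le E[e(\bar v,v)-e(x,v)]\le C|x-\bar v|\theta_2. \qquad\square$$

### 2.2. Determination of the distribution

**Definition 2.2.** $Q_1,Q_2$ form an *exchanged pair* if $Q_1=q\delta_a+(1-q)\delta_b$ and $Q_2=(1-q)\delta_a+q\delta_b$ for some $a,b\in\Sigma$ and $0\le q\le1$.

An exchanged pair has equal variations under every $G$, because some isometry of $d_G$ interchanges $a$ and $b$.

**Theorem 2.3.** *Let $\psi$ be any loss.*

(a) *Suppose that for almost every $[p]$, the laws $Q_1,Q_2$ have a common mean under $I+t^2pp^*$ for arbitrarily large $t$. Then $Q_1=Q_2$.*

(b) *Suppose that for some $\epsilon>0$, $V_1(\ell)=V_2(\ell)$ whenever $V_1(\ell)<\epsilon$. Then $Q_1=Q_2$, or they form an exchanged pair.*

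*Proof.* For almost every $[p]$, both laws give mass zero to $\{p^*z=0\}$. Write $z/p^*z=p+w$ with $w\perp p$, and put $y=(1+t^2)^{-1/2}$. For $G=I+t^2pp^*$, the isometry $G^{1/2}$ sends $[z]$ to $[p+yw]$. The normal coordinate of this point at $[p]$ is

$$v_z=\arctan(y|w|)\,w/|w|,\qquad\text{where } |w|^2=(1-s)/s,\quad s=|p^*z|^2. \tag{2.2}$$

(a) Since $s^{-1/2}$ is $\sigma$-integrable, $E_i|w|<\infty$ for almost every $[p]$. As $y\to0$, dominated convergence gives $\theta_2/y\to0$ and $E_iv_z/y\to E_iw$. By Lemma 2.2, the normal coordinate of any mean of $Q_i$ is $yE_iw+o(y)$. Hence $E_1w=E_2w$ for almost every $[p]$, and Lemma 2.1(c) applies to $Q_1-Q_2$.

(b) Regard $r_z=|v_z|$ as a function of $[p]$, and let $N(y)=\int r_z^2\,d\sigma$, which does not depend on $z$. From (2.2) and the density of $s$, for small $y$,

$$N(y)\ge cy^2\log(1/y),\qquad \int r_z^3\,d\sigma\le Cy^2,\qquad\int_{s>\delta}r_z^2\,d\sigma\le y^2/\delta. \tag{2.3}$$

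The probability measure $r_z^2\,d\sigma/N(y)$ is invariant under the stabilizer of $[z]$. By (2.3) it converges weakly, as $y\to0$, to the uniform law on the hyperplane $p^*z=0$.

For $[z]\ne[z']$ the two limit laws are mutually singular. So for any $\delta>0$ there is a continuous $\chi:\Sigma\to[0,1]$ with $R\chi([z])<\delta$ and $R(1-\chi)([z'])<\delta$. Splitting the integral by $\chi$ and using the Cauchy–Schwarz inequality, we get

$$\limsup_{y\to0} \frac1{N(y)}\int r_zr_{z'}\,d\sigma\le2\sqrt\delta.$$

Consequently, for continuous $\phi$,

$$\frac1{N(y)}\int\phi\,|v_z-v_{z'}|^2\,d\sigma\longrightarrow\big(R\phi([z])+R\phi([z'])\big)\mathbf 1_{[z]\ne[z']},$$

and the left side is bounded by $4\sup|\phi|$.

By Lemma 2.2, $V_i(tp^*)$ differs from $\frac12\iint|v_z-v_{z'}|^2dQ_idQ_i$ by at most $C\theta_3$. By (2.3), $\int\theta_3\,d\sigma=O(y^2)=o(N(y))$. Therefore

$$\frac1{N(y)}\int\phi([p])\,V_i(tp^*)\,\sigma(dp)\longrightarrow\int R\phi(a)\,\big(1-Q_i\{a\}\big)\,Q_i(da). \tag{2.4}$$

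On the set where $V_1(tp^*)\ge\epsilon$, the moment $\theta_3$ of $Q_1$ is bounded below. This set thus has $\sigma$-measure $O(y^2)$, and off it the two variations agree. So the limits in (2.4) agree, and Lemma 2.1(a) gives

$$(1-Q_1\{a\})\,Q_1(da)=(1-Q_2\{a\})\,Q_2(da).$$

It follows that the nonatomic parts coincide, and that $Q_1\{a\}+Q_2\{a\}=1$ wherever $Q_1\{a\}\neq Q_2\{a\}$. There are at most two such points. There cannot be exactly one, as the total masses are equal. If there are two, they carry all the mass of $Q_1+Q_2$, and the laws form an exchanged pair. □

### 2.3. Moving a landmark to infinity

To carry Theorem 2.3 over to ordinary landmarks we need a path to infinity along which the means remain unique. The next lemma provides one along which the data contract.

**Lemma 2.4.** *Let $G_0$ be positive definite, and let $\ell_0u\ne0$. There is a path $\ell_\tau$, $\tau\ge\tau_0$, starting at $\ell_0$, with the following properties.*

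(i) *The distance from $[u]$ to any given point, under $G_0+\ell_\tau^*\ell_\tau$, is nonincreasing in $\tau$.*

(ii) *$\ell_\tau/\tau$ converges to a functional $\ell_\infty$ whose kernel is the orthogonal complement of $u$ under $G_0+\ell_0^*\ell_0$.*

*Proof.* Use the norm of $G_0$, and normalize $u$ so that $\|u\|=1$ and $\ell_0u=\tau_0>0$. Write $z=\alpha u+v$ with $v\perp u$. Put $\eta v=\tau_0\ell_0v/(1+\tau_0^2)$ and

$$\ell_\tau z=\tau\alpha+(\tau+\tau^{-1})\,\eta v.$$

Expanding the square gives

$$\frac{\|z\|^2+|\ell_\tau z|^2}{1+\tau^2}=|\alpha+\eta v|^2+\frac{\|v\|^2}{1+\tau^2}+\frac{|\eta v|^2}{\tau^2}.$$

Thus the orthogonal complement of $u$ is, for every $\tau$, the kernel of $\ell_\infty z=\alpha+\eta v$. The squared tangent of the distance from $[u]$ to $[z]$ is the sum of the last two terms divided by the first. □

## 3. Separation by the extrinsic mean and variation

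In this section $\psi=\sin^2$. Define

$$A_i(G)=\int\frac{G^{1/2}zz^*G^{1/2}}{z^*Gz}\,dQ_i .$$

This is a nonnegative Hermitian operator of trace one, real analytic in $G$. With $\tilde u=G^{1/2}u/\|u\|_G$ we have $F_i(u;G)=1-\tilde u^*A_i(G)\tilde u$. The stationary points of $F_i$ thus correspond to the eigenvectors of $A_i$, and the means to the eigenvectors of its largest eigenvalue $\lambda_i=1-V_i$; compare [2], Section 3.2. If $V_i<1/2$, then $\lambda_i$ is simple and the mean is unique.

### 3.1. The region of uniqueness

Let $W=\{\ell:V_1(\ell)<1/2\}$.

**Proposition 3.1.**

(a) *$W$ is open, nonempty and connected. It is therefore contained in a single component $\Omega=\Omega(Q_1)$ of the open set of landmarks for which $Q_1$ has a unique mean.*

(b) *$V_1(\ell)\le(1+\|\ell\|^2)V_1(0)$.*

(c) *If $Q_1$ itself has a unique extrinsic mean, then $0\in\Omega$.*

(d) *The mean of $Q_1$ is unique under almost every positive definite $G$.*

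*Proof.* (a) Call $\ell$ *free* if $Q_1(\ker\ell)=0$. Almost every $\ell$ is free. For $\ell=p^*\neq0$, the quantity $F_1(p;I+t^2\ell^*\ell)$ is continuous in $\ell$, and by (2.2) it decreases to $Q_1(\ker\ell)$ as $t\to\infty$. Hence any compact set of free functionals has a neighborhood $K$ with $tK\subset W$ for all large $t$.

Any two free functionals $\ell,\ell'$ are joined by an arc of free ones. Indeed, the kernels of $(1-x)\ell+x\ell'$, $x\in\mathbb C$, intersect pairwise in the null set $\ker\ell\cap\ker\ell'$, so only countably many of them have positive mass. It follows that a single component $W_0$ of $W$ contains all sufficiently large multiples of the functionals close to any given free one.

Now let $\ell_0\in W$, $\ell_0\neq0$. The set of $u$ with $F_1(u;I+\ell_0^*\ell_0)<1/2$ is open and nonempty. Choose $u$ in it such that $\ell_0u\neq0$ and the orthogonal complement of $u$ under $I+\ell_0^*\ell_0$ is $Q_1$-null. The path of Lemma 2.4 stays in $W$, and $\ell_\infty$ is free, so the path enters $W_0$. Since $W$ is open, $W=W_0$.

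(b) We have $\sin d_G=\|z\wedge u\|_G/(\|z\|_G\|u\|_G)$. The eigenvalues of $G=I+\ell^*\ell$ are $1+\|\ell\|^2,1,\dots,1$. So the numerator is at most $(1+\|\ell\|^2)^{1/2}\|z\wedge u\|$, while the denominator is at least $\|z\|\|u\|$.

(c) For a unit vector $p$ and $G=I+t^2pp^*$, comparison of the integrands gives

$$p^*A_1(G)p\ge p^*A_1(I)p,\qquad v^*A_1(G)v\le v^*A_1(I)v\quad(v\perp p). \tag{3.1}$$

Choose $p$ with $p^*$ free, and so close to the top eigenvector of $A_1(I)$ that $p^*A_1(I)p$ exceeds $v^*A_1(I)v$ for all unit $v\perp p$. By (3.1) and the minimax principle, the largest eigenvalue is simple along the whole ray $tp^*$, $t\ge0$. This ray enters $W$.

(d) Suppose $\lambda_1$ is multiple at $I$. Choose a unit vector $p$ in its eigenspace with $Q_1\{[p]\}=0$. Then $0<|p^*z|<1$ with positive probability, so the first inequality in (3.1) is strict for $t>0$, and the largest eigenvalue becomes simple. The same argument applies at any $G_0$, after transporting $Q_1$ by $G_0^{1/2}$. Thus $\lambda_1$ is simple on a dense set.

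The number of distinct eigenvalues of $A_1$ is the rank of the matrix $(\operatorname{Trace}A_1^{a+b})_{0\le a,b\le k-2}$. It is therefore maximal off a proper analytic subset. Off that subset the multiplicities are locally constant, so $\lambda_1$ is simple there. □

### 3.2. The separation theorem

**Theorem 3.2.** *Let $Q_1\neq Q_2$ be arbitrary probability measures on $\Sigma_2^k$.*

(a) *For every landmark in $\Omega(Q_1)$ outside a proper real analytic subset, the extrinsic mean of $Q_1$ is not a stationary point of the Fréchet function of $Q_2$. In particular it is not a mean of $Q_2$.*

(b) *Unless $Q_1,Q_2$ form an exchanged pair, their extrinsic variations differ for every landmark in $\Omega(Q_1)$ outside a proper real analytic subset.*

(c) *If $J\geq k-1$, then for almost every choice of $J$ redundant landmarks both extrinsic means are unique, and the conclusions of* (a) *and* (b) *hold.*

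*Proof.* Where $\lambda_1$ is simple, it and its eigenprojection $\Pi$ are analytic in $G$. So are

$$f=\|\Pi A_2-A_2\Pi\|^2,\qquad g=\det(\lambda_1I-A_2).$$

The mean of $Q_1$ is stationary for $F_2$ exactly when $f=0$, and $V_1=V_2$ implies $g=0$. Since $\Omega$ is connected, it suffices for (a) and (b) to show that $f$ and $g$ do not vanish identically on $\Omega$.

Suppose $f\equiv0$. Let $p$ be a unit vector whose orthogonal hyperplane is null for both laws. For large $t$ we have $tp^*\in W$, and $A_1$, $A_2$ and $\Pi$ all tend to $pp^*$ as $t\to\infty$. The range of $\Pi$ is then an eigenline of $A_2$ whose eigenvalue tends to one, and is eventually the largest. Theorem 2.3(a) gives $Q_1=Q_2$, a contradiction.

Suppose $g\equiv0$. On $W$, the number $\lambda_1>1/2$ is an eigenvalue of $A_2$, and must be the largest one. Thus $V_1=V_2$ on $W$, and by Theorem 2.3(b) the laws form an exchanged pair.

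For (c), the map (2.1) is a submersion wherever the $\ell_j$ span $H^*$, so preimages of null sets are null. It is therefore enough to consider almost every positive definite $G$. Uniqueness is Proposition 3.1(d). Let $G_0$ be a point where $\lambda_1$ is simple, and transport both laws by $G_0^{1/2}$. Proposition 3.1(c) and the preceding paragraphs give operators $G_0+\ell^*\ell$, arbitrarily near $G_0$, at which $f\ne0$. The same holds for $g$ unless the pair is exchanged. So these analytic functions vanish only on null sets. □

**Remark 3.1.** By (a) and Proposition 3.1(c), a distribution with a unique extrinsic mean is determined, among all distributions, by its mean shapes with one extra landmark arbitrarily close to the centroid. For $k=3$ every $G$ is proportional to some $I+\ell^*\ell$, and (c) holds with $J=1$.

### 3.3. A two-sample test for equality of distributions

Take independent samples of sizes $n,m$ from $Q_1,Q_2$, with $n/(n+m)\to\theta\in(0,1)$, and put $\bar Q=\theta Q_1+(1-\theta)Q_2$. Replace each observation by $x=G^{1/2}z/\|z\|_G$, with $G$ as in (2.1). Let $\hat u$ be a top unit eigenvector of the pooled average of $xx^*$.

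Regard $(I-\hat u\hat u^*)xx^*\hat u$ as a vector in $\hat u^\perp\approx\mathbb R^{2k-4}$. Let $\Delta$ be the difference of its two sample means, and let $S_1,S_2$ be its sample covariance matrices. The statistic (3.17) of [2], computed from the $x$'s, is

$$T_{nm}=\Delta'(S_1/n+S_2/m)^{-1}\Delta .$$

**Corollary 3.3.** *Suppose $Q_1,Q_2$ have nonzero absolutely continuous components. For almost every choice of $k-1$ redundant landmarks, and for almost every single landmark in $\Omega(\bar Q)$,*

$$T_{nm}\xrightarrow{\mathcal L}\chi^2_{2k-4}\ \text{ if }Q_1=Q_2,\qquad T_{nm}\to\infty\ \text{ a.s. if }Q_1\ne Q_2 .$$

*Proof.* The mean of $\bar Q$ is unique, so $\hat u\hat u^*$ converges almost surely to the top eigenprojection $uu^*$ of $\bar A=\theta A_1+(1-\theta)A_2$. The absolutely continuous components make the limiting covariances nonsingular.

We have $\Delta=(I-\hat u\hat u^*)(\hat A_1-\hat A_2)\hat u$, where $\hat A_i$ is the sample version of $A_i$. If $Q_1=Q_2$, the central limit theorem for $\hat A_1-\hat A_2$ and Slutsky's lemma give the first claim.

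Otherwise, apply Theorem 3.2 to $\bar Q$ and $Q_2$. It shows that $u$ is not an eigenvector of $A_2$, and hence not of $A_1-A_2=(\bar A-A_2)/\theta$. So $|\Delta|$ has a positive limit, while $S_1,S_2$ stay bounded. □

### 3.4. Convex weights

**Proposition 3.4.** *Suppose $Q_1,Q_2$ have a common extrinsic mean and the same extrinsic variation after any finite number of landmarks with real nonnegative weights are appended. Then $Q_1=Q_2$.*

*Proof.* Let $\nu=Q_1-Q_2$. For almost every pair $a,b$ of functionals with real coefficients, they are independent, and $\log|az|$, $\log|bz|$, $\log|az+ibz|$ are integrable under both laws. Fix such a pair and put $\zeta=(az,bz)'$.

Let $\Gamma$ be a real positive definite $2\times2$ matrix, and write $\zeta^*\Gamma\zeta=|\alpha z|^2+|\beta z|^2$ with real functionals $\alpha,\beta$. For small $\epsilon$, the four points $\pm\epsilon\alpha z$, $\pm\epsilon\beta z$ are convex combinations of the centered landmarks. Appending each of them $N$ times gives $G=I+2N\epsilon^2(\alpha^*\alpha+\beta^*\beta)$.

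As $N\to\infty$, $A_1(G)$ and $A_2(G)$ converge to operators of trace one supported on the same two-dimensional space. The limits share their largest eigenvalue and a corresponding eigenvector, so they are equal. This says that

$$\int\frac{\zeta\zeta^*}{\zeta^*\Gamma\zeta}\,d\nu=0\quad\text{for all real }\Gamma>0 .$$

Normalize $\zeta$ to unit length and differentiate repeatedly at $\Gamma=I$. We find that $\nu$ annihilates each entry of $\zeta\zeta^*$ multiplied by any polynomial in the entries of $\operatorname{Re}\zeta\zeta^*$. Since $(\operatorname{Im}\zeta_1\bar\zeta_2)^2$ is such a polynomial, these products span all polynomials on the sphere $\mathbb CP^1$.

Thus $[\zeta]$ has the same law under $Q_1$ and $Q_2$. In the notation of Lemma 2.1, this gives $U(a+ib)=U(a)=U(b)$ for almost every $(a,b)$. Hence $U$ is almost everywhere constant, and $\nu=0$. □

## 4. Separation by the intrinsic mean and other Fréchet means

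We now allow any loss, and impose a support condition.

**Proposition 4.1.** *For each loss there is $r_\psi\in(0,\pi/4]$ with the following property. If the support of a law lies in an open $d_G$-ball of radius $r_\psi$, then its mean is unique and depends analytically on $G$. For the intrinsic mean one may take $r_\psi=\pi/4$.*

*Proof.* For small $r_\psi$, Lemma 2.2 confines the means to a small ball. On that ball $\psi(d_G(\cdot,[z]))$ has positive definite Hessian for all $[z]$ in the support, and is analytic jointly with $G$. The implicit function theorem applies.

For $\psi=d^2$ we use Afsari's theorem [1]: on a complete manifold with curvature at most $K$, a law supported in a ball of radius less than $\frac12\min\{\mathrm{inj},\pi/\sqrt K\}$ has a unique intrinsic mean $\mu$, and $\mu$ lies in the ball. Here $K=4$ and $\mathrm{inj}=\pi/2$. The distances $d=d_G(\mu,X)$ stay away from $\pi/2$, so the Fréchet function is analytic near $\mu$.

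For completeness we recall why the Hessian is nonsingular. Let $o$ be the center of the ball, let $a=d_G(o,\mu)$, and let $\alpha$ be the angle at $\mu$ between $o$ and $X$. Comparison with the sphere of curvature 4 gives

$$0<\cos2d_G(o,X)\le\cos2a\cos2d+\sin2a\sin2d\cos\alpha .$$

Hence $2d\cot2d>-2\tan(2a)\,d\cos\alpha$. The right side has expectation zero because $\mu$ is stationary. The left side is a lower bound for the Hessian of $d^2/2$. □

We also need the following theorem of Luecking [15]; see also Rozenblum and Shirokov [16].

**Proposition 4.2.** *Let $\tilde\nu$ be a compactly supported complex measure on $\mathbb C$. If the form $(f,g)\mapsto\int f\bar g\,d\tilde\nu$ on holomorphic polynomials has finite rank, then $\tilde\nu$ is a finite linear combination of point masses.*

Let $S$ be the union of the supports of $Q_1$ and $Q_2$. Let $D$ be the open set of pairs $(\ell,\ell')$ for which $S$ lies in an open ball of radius $r_\psi$ under $I+\ell^*\ell+\ell'^*\ell'$. In words, $D$ consists of the pairs of landmarks for which the augmented laws satisfy the support condition. It contains $(0,0)$ if the original laws do.

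**Theorem 4.3.**

(a) *Suppose $\psi(d)$ does not coincide with $-2\log\cos d$ near $0$, and let $Q_1\ne Q_2$. Then the two means differ for all pairs of landmarks in $D$ outside a nowhere dense analytic subset. This applies in particular to the intrinsic mean, with $r_\psi=\pi/4$.*

(b) *Suppose $\psi(d)=-2\log\cos d$ near $0$. For every bounded set of pairs of landmarks there are $Q_1\neq Q_2$ for which the set lies in $D$ and the two means agree throughout it.*

*Proof.* (a) By Proposition 4.1 it suffices to show that if the means agree throughout a component $D_0$ of $D$, then $Q_1=Q_2$.

*Step 1: reduction to triangles.* Take $(\ell_0,\ell_0')\in D_0$ with $\ell_0\ne0$. The centers of balls of radius $r_\psi$ containing $S$ form an open set, so we may choose such a center $[u]$ with $\ell_0u\ne0$. Apply Lemma 2.4 with $G_0=I+\ell_0'^*\ell_0'$. The path $(\ell_\tau,\ell'_0)$ stays in $D_0$, and $\ell_\infty$ has no zero on $S$. Let $B$ be a closed ball about $\ell_\infty$ consisting of functionals with no zero on $S$.

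For the pair $(t\ell,\ell')$, the map $[z]\mapsto[\,t\ell z:\ell'z:z\,]$ embeds $\Sigma$ isometrically in the projective space of $\mathbb C^2\oplus H$. If $\ell\in B$, it sends $S$ to within $C(1+\|\ell'\|)/t$ of $[1:0:0]$. So for large $t_0$ the connected set

$$\{(t\ell,\ell'):\ \ell\in B,\ \ell'\in H^*,\ t>t_0(1+\|\ell'\|)\}$$

lies in $D$. It meets the path, and hence lies in $D_0$.

Fix $\ell\in B$, any $\ell'$, and $y>0$ with $yt_0\|\ell'\|<1$. The pair $(t\ell,ty\ell')$ is in $D_0$ for large $t$. As $t\to\infty$, the embedded laws converge to those of $[1:y\,\ell'z/\ell z:0]$, and their Fréchet functions converge uniformly. A limit point of the common means is a common mean of the limit laws. We conclude that the laws of $[1:y\,\ell'z/\ell z]$ on $\mathbb CP^1$ under $Q_1$ and $Q_2$ have a common mean for all small $y$.

*Step 2: holomorphic moments.* Fix $\ell'$, put $w=\ell'z/\ell_\infty z$, and let $\tilde\nu$ be the image of $Q_1-Q_2$ under $w$. It has compact support. For small $x\in\mathbb C$ take $\ell=\ell_\infty-x\ell'$, so that

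$$\ell'z/\ell z=w_x=w/(1-xw).$$

Write the common mean of Step 1 as $[1:y\xi_y]$. By Lemma 2.2, as $y\to0$,

$$\xi_y\longrightarrow E_1w_x=E_2w_x .$$

Expanding the last equality in powers of $x$, and using $\tilde\nu(\mathbb C)=0$, gives

$$\int w^q\,d\tilde\nu=0\qquad(q=0,1,2,\dots). \tag{4.1}$$

*Step 3: the first nonholomorphic term.* Near $0$ we can write $\psi'(d)=2\tan d\cdot\kappa(\tan^2d)$, with $\kappa$ analytic and $\kappa(0)=1$. The excluded loss corresponds to $\kappa\equiv1$. So $\kappa(s)=1+cs^j+O(s^{j+1})$ for some $j\ge1$ and $c\ne0$.

An isometry of $\mathbb CP^1$ takes the common mean to $[1:0]$ and the observation to $[1:y\beta]$, where

$$\beta=\frac{w_x-\xi_y}{1+y^2\bar\xi_yw_x}.$$

Stationarity of the mean reads $E_i[\beta\,\kappa(y^2|\beta|^2)]=0$ for $i=1,2$. For small $x$ and $y$, $\beta$ is holomorphic in $w$ on a closed disc containing the support of $\tilde\nu$, so $\int\beta\,d\tilde\nu=0$ by (4.1). Thus

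$$\int\beta\,\big(\kappa(y^2|\beta|^2)-1\big)\,d\tilde\nu=0 .$$

Divide by $cy^{2j}$ and let $y\to0$. With $f_x=w_x-E_1w_x$, we obtain

$$\int f_x^{\,j+1}\,\overline{f_x}^{\,j}\,d\tilde\nu=0\qquad\text{for all small }x. \tag{4.2}$$

*Step 4: finite rank.* We have $f_x=\sum_{a\ge0}x^a(w^{a+1}-E_1w^{a+1})$. The coefficient $p_{q,a}(w)$ of $x^a$ in $f_x^{\,q}$ is therefore a polynomial with leading term $\binom{a+q-1}{a}w^{a+q}$. For fixed $q\geq1$, these polynomials span a subspace of codimension $q$ in $\mathbb C[w]$.

Equating the coefficients of $x^a\bar x^b$ in (4.2) to zero gives

$$\int p_{j+1,a}\,\overline{p_{j,b}}\;d\tilde\nu=0\qquad(a,b\ge0).$$

Hence the form in Proposition 4.2 has rank at most $2j+1$, and $\tilde\nu$ has finite support. By (4.1) and polynomial interpolation, $\tilde\nu=0$.

Since $\ell'$ was arbitrary, all linear functionals of $z/\ell_\infty z$ have the same law under $Q_1$ and $Q_2$. The Cramér–Wold theorem gives $Q_1=Q_2$.

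(b) Take independent vectors $u,v$. Let $Q_1=\delta_{[u]}$, and let $Q_2$ be the law of $[u+\epsilon e^{i\theta}v]$ with $\theta$ uniform. Let $G$ range over a compact set and let $\epsilon$ be small. Then the support condition holds, and by Lemma 2.2 all means lie in a small neighborhood of $[u]$. For $[u']$ in this neighborhood, the mean value property of harmonic functions gives

$$E\log|u'^*G(u+\epsilon e^{i\theta}v)|=\log|u'^*Gu| .$$

So $F_2(\cdot\,;G)-F_1(\cdot\,;G)$ is constant there, and both means equal $[u]$. □

## 5. Examples

**Example 1** (Size of the region). The four sample extrinsic variations reported in [2] for brain scans and gorilla skulls are at most $0.0107$, that is, $V\le0.00535$ in our normalization. For a population with such a variation, Proposition 3.1(b) shows that $\Omega$ contains every $\ell$ with $\|\ell\|^2<92$. This includes all weight vectors $c$ within Euclidean distance 9 of $(1/k,\dots,1/k)$. Convex weights lie within distance 1.

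**Example 2** (Size of the effect). Let $u,v$ be orthonormal, $Q_1=\delta_{[u]}$ and $Q_2=\frac12(\delta_{[u+\epsilon v]}+\delta_{[u-\epsilon v]})$, with $\epsilon$ small. Both extrinsic means are $[u]$. Append a landmark $\ell$, and put

$$\gamma=\frac{\overline{\ell u}\,\ell v}{1+|\ell u|^2},\qquad v'=v-\gamma u .$$

Then $v'$ is $G$-orthogonal to $u$, and the two atoms are $[u\pm\epsilon v'/(1\pm\epsilon\gamma)]$. Perturbation of the top eigenvector of $A_2$ gives the mean

$$[\,u-\epsilon^2\gamma v'+O(\epsilon^4)\,].$$

If $\gamma=0$, the mean is exactly $[u]$ by symmetry. Thus the displacement is of the order of the variation, and the exceptional set in Theorem 3.2(a) need not be empty.

**Example 3** (Real weights). With real weights $G$ is real. A law and its mirror image then always have the same variation, so the variations alone do not suffice in Proposition 3.4.

Nor do the means. Let $Q$ be invariant under the real orthogonal group of $H$. This holds, for instance, if the landmarks are i.i.d. Gaussian with any nonzero planar covariance matrix. Take a real orthonormal eigenbasis of $G$, with eigenvalues $g_a$. Invariance under sign changes makes $A(G)$ diagonal in this basis, with entries

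$$E\Big[g_a|z_a|^2\Big/\textstyle\sum_bg_b|z_b|^2\Big].$$

Invariance under permutations shows that these entries are ordered as the $g_a$ are. The extrinsic mean set is therefore the top eigenspace of $G$, the same for all such $Q$. By Theorem 3.2(c), almost every choice of $k-1$ landmarks with complex weights separates any two of these laws.
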